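# Patrolling against an Intruder with Delayed Entry: How Fast Observation Loses Its Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial patrolling, an intruder watches a patroller and chooses when and where to attack. Basilico, Gatti, and Amigoni also consider a delay of $D$ turns between the intruder's decision and its entry. We ask how much the observations are still worth when this delay is long. We study one patroller with unrestricted strategies on a strongly connected graph, and an intruder that cannot revise its decision. For every fixed setting there are exactly two possibilities. Either some finite delay removes the advantage of observation altogether, or the advantage is $\Theta(D^{-\kappa})$ for a positive integer $\kappa$. A sequence of linear programs determines the case and the exponent, in polynomial time when penetration times are bounded. Every positive integer occurs as an exponent, even on undirected graphs of maximum degree five with identical targets. We also give a three-vertex setting in which strategies of any fixed history length miss the optimal order by a logarithmic factor.

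## 1. Introduction

A patroller moves through an environment to protect a set of targets, and an intruder tries to spend enough time in one of them without being detected. How well the targets can be protected depends on what the intruder knows. Against an intruder that sees nothing, the patroller needs only good coverage frequencies. It can draw a tour at random and follow it forever. Against an intruder that watches, such a tour soon becomes predictable.

Between these cases lies an intruder whose information is stale. It may, for instance, have to leave its observation post and travel to the target. The patroller can then keep to a tour for a while, provided that it changes tours often enough. If it changes once every $D$ turns and each change wastes a few moves, it loses an amount of order $1/D$. We show that this estimate is the first case of an infinite hierarchy, and we determine the correct order for every setting.

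### 1.1. Patrolling Models with and without Observation

Basilico, Gatti, and Amigoni [1] formulate patrolling on an arbitrary graph as a leader-follower game with an observing intruder. Section 5.1.5 of their paper introduces the entry delay, which is developed further in [2]. For a given $D$, they adapt the mathematical program that computes a Markov strategy.

Later theory mostly concerns the game without delay. Optimal strategies exist, finite memory suffices to approximate them, and a bounded history may fail to attain the optimum [3, 4]. The game in which the intruder sees nothing is studied by Alpern, Morton, and Papadaki [5].

Games with an information lag are much older. They include sequence prediction games [6, 7] and the bomber-battleship game with its relatives [8, 9]. Levy [10] asks how fast a lag may grow without affecting the value of a stochastic game. We claim no novelty for the general idea that a long lag makes observation nearly useless. To our knowledge, the possible orders of convergence have not been classified.

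### 1.2. Main Original Contributions

Let $U_D$ be the utility of the best attack against an optimal patroller when the delay is $D$, and let $U_\infty$ be its limit. We call $U_D-U_\infty$ the *advantage of observation*.

- We associate with each setting a number $\kappa\in\{1,2,\dots\}\cup\{\infty\}$, computed by linear programming. If $\kappa$ is finite, the advantage is $\Theta(D^{-\kappa})$, with constants depending on the setting. Otherwise it is zero for all large $D$. Thus fractional powers, logarithmic corrections, and exponential decay never occur.
- We realize every finite $\kappa$ on an undirected graph whose targets all have the same value and penetration time.
- We show that the strategies of fixed history length considered in [1] do not always attain the optimal order. On a three-vertex corridor they concede $\Theta(\log D/D)$, while the optimum is $\Theta(1/D)$.

### 1.3. Structure of the Paper

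Section 2 defines the game and states the two main theorems. Sections 3 and 4 prove the lower and upper bounds, each after a discussion of the techniques it borrows. Section 5 realizes all the exponents. Section 6 treats explicit constants, fixed history lengths, and richer models. Section 7 concludes.

## 2. Problem Formulation and Overview of the Results

### 2.1. Patrolling Setting

A *setting* consists of:

- a finite, strongly connected directed graph $G=(V,A)$ with $A\ne\emptyset$, possibly with loops;
- a nonempty set $T\subseteq V$ of targets, each with a value $v(t)>0$ for the intruder and an integer penetration time $d(t)\ge1$;
- a capture penalty $\epsilon\ge0$.

An undirected edge stands for two opposite arcs. The patroller traverses one arc per turn and senses only its current vertex.

### 2.2. Game Model

A patrolling strategy $\sigma$ is any probability law of an infinite walk $X_0,X_1,\dots$ in $G$, including its initial vertex. The intruder knows $\sigma$. After seeing $X_0,\dots,X_k$, it may commit irrevocably to a target $t$. It is captured, and receives $-\epsilon$, if
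$$t\in\{X_{k+D+1},\dots,X_{k+D+d(t)}\}.$$
Otherwise it receives $v(t)$. Staying out gives $0$.

Let $w=\max\{2,\max_t d(t)\}$. A *window* is a walk with $w$ vertices, and we write $e_s=(X_s,\dots,X_{s+w-1})$. For a window $e$, put $f_t(e)=-\epsilon$ if $t$ is among its first $d(t)$ vertices, and $f_t(e)=v(t)$ otherwise. As in [1], an attack is evaluated conditionally on the history that triggers it:
$$U_D(\sigma)=\sup_{k,h,t}\ \mathbb E\big[f_t(e_{k+D+1})\mid (X_0,\dots,X_k)=h\big],\qquad U_D=\inf_\sigma U_D(\sigma).$$
Here $h$ ranges over histories of positive probability.

This agrees with the ex ante evaluation. Let $S(\sigma)$ be the supremum of the intruder's expected utility over all its strategies. Then $0\le S(\sigma)\le\max\{0,U_D(\sigma)\}$. In computing $S$ it suffices to consider intruders that either commit by a fixed turn or stay out. So $S$ is lower semicontinuous on the weakly compact set of laws, and it has a minimizer $\sigma$.

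Each continuation $\sigma_h$ of this minimizer satisfies $S(\sigma_h)\ge S(\sigma)$. Waiting until turn $k$ shows that $S(\sigma)\ge\sum_h\Pr(h)S(\sigma_h)$, where the sum is over histories up to that turn. Hence all continuations have value $S(\sigma)$, and $U_D(\sigma)\le S(\sigma)$. It follows that $\min S=\max\{0,U_D\}$.

In particular, the intruder can be induced to stay out exactly when $U_D\le0$. If the players value the targets equally and $\epsilon=0$, then $U_D$ is the patroller's equilibrium loss.

### 2.3. The Exponent of a Setting

The *window graph* $H$ has the walks with $w-1$ vertices as nodes. Each window is an arc from its prefix to its suffix. This graph is strongly connected and has the same period as $G$. A patrol is equivalently a walk $Y_0,Y_1,\dots$ in $H$ with arcs $e_0,e_1,\dots$, where $X_s$ is the first vertex of $Y_s$. We identify subgraphs of $H$ with their arc sets.

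Let $C$ be a strongly connected subgraph of period $p$. Its nodes split into $p$ cyclic classes, with every arc leading from one class to the next. Write $C^i$ for the arcs leaving class $i$, with indices taken modulo $p$.

A *circulation* on $C$ is a nonnegative function on its arcs that conserves flow at every node. It gives the same mass to every $C^i$. We call it a *unit* circulation if this mass is one. Define
$$U_\infty=\min_{\mu}\ \max_{t,i}\ \sum_{e\in H^i}\mu(e)f_t(e),\tag{1}$$
where $\mu$ ranges over the unit circulations on $H$. Theorem 2.1 will show that this is the limit of $U_D$.

When $G$ is aperiodic, (1) is the value against an intruder that fixes its target and turn in advance. Indeed, time averages of any patrol yield a circulation, and every unit circulation is realized by a stationary Markov chain. When $G$ is periodic, the index $i$ accounts for the patroller's cyclic class, which no delay can hide.

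Put $g_t=f_t-U_\infty$ and $M=\max_{t,e}|g_t(e)|$. A circulation $\mu$ on $C$ is *safe on $C$* if
$$\sum_{e\in C^i}\mu(e)g_t(e)\le0\qquad\text{for all }t\text{ and }i.\tag{2}$$
Let $\Phi(C)$ be the union of the supports of the safe circulations. Sums of safe circulations are safe, so one of them has support exactly $\Phi(C)$.

Let $E_0=H$, and define
$$E_{j+1}=\bigcup\{\Phi(C): C\text{ is a strongly connected component of }E_j\}.$$
Each $E_j$ is the support of a circulation. It is therefore the node-disjoint union of its components, with no arcs between them. By (1), $E_1\ne\emptyset$. The *exponent* of the setting is
$$\kappa=\sup\{j:E_j\neq\emptyset\}.$$

The sets $E_j$ decrease and stabilize within $|H|\le|V|^w$ rounds. Membership of an arc in $\Phi(C)$ is a linear feasibility problem. Thus, for rational data and bounded penetration times, $U_\infty$ and $\kappa$ are computable in polynomial time.

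Two examples, both with $v\equiv1$ and $\epsilon=0$, illustrate the definition.

- *The corridor.* Take the path $1-2-3$ with a loop at each vertex, $T=\{1,3\}$, and $d\equiv1$. Then $U_\infty=1/2$, and $E_1$ consists of the loops at $1$ and $3$. Neither loop carries a nonzero safe circulation by itself, so $\kappa=1$.
- *The triangle.* Take an undirected triangle with $T=V$ and $d\equiv2$. Then $U_\infty=1/3$ and the uniform circulation is safe, so $\kappa=\infty$.

### 2.4. Summary of the Main Results

**Theorem 2.1.** *In every setting, $U_D\ge U_\infty$ for all $D$. Moreover:*

*(a) If $\kappa<\infty$, there are constants $c_1,c_2>0$, depending on the setting, such that*
$$c_1D^{-\kappa}\le U_D-U_\infty\le c_2D^{-\kappa}\qquad\text{for all }D\ge1.$$

*(b) If $\kappa=\infty$, there is a strategy $\sigma$ with $U_D(\sigma)=U_\infty$ for all sufficiently large $D$.*

**Theorem 2.2.** *For every integer $r\ge1$ there is a setting on a connected undirected graph with $O(r)$ vertices and maximum degree at most five, with $v\equiv1$, $d\equiv9$, and $\epsilon=0$, in which*
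$$U_D=1-\frac1{2r}+\Theta(D^{-r}).$$

Informally, the exponent two arises as follows. The patroller must alternate between two regimes every $D$ turns or so, and the transitions distort its coverage by about $1/D$. A third regime, used for a fraction $1/D$ of the time, cancels that distortion. Each spell in the third regime may last about $D$ turns. The wasteful moves needed to reach it therefore have frequency only $1/D^2$. Their effect can sometimes be cancelled in turn, and $\kappa$ measures how far this can go.

## 3. Bounding the Advantage of Observation from Below

### 3.1. Related Works

Alternating linear programming with decomposition into strongly connected components is the method of Kosaraju and Sullivan [11] for detecting zero-weight cycles. Brázdil et al. [12] use a related recursion to obtain integer exponents for termination times in a class of vector addition systems. The definition of $\kappa$ follows this pattern. Our task is to connect it with the information available to the intruder.

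We use Hoffman's error bound [13] in the following form. For every feasible finite system of linear equations and inequalities there is a constant $K$ such that a point violating each constraint by at most $z$ is within $\ell_1$-distance $Kz$ of a solution.

From now on, $K$ denotes a constant that depends only on the setting and may change from line to line.

### 3.2. The Lower Bound

**Proposition 3.1.** *Every strategy satisfies $U_D(\sigma)\ge U_\infty$. If $\kappa<\infty$ and $D\ge1$, then $U_D(\sigma)-U_\infty\ge D^{-\kappa}/K$.*

*Proof.* Put $\eta=U_D(\sigma)-U_\infty$. Along a subsequence of values of $N$, the limits
$$\mu(e)=\lim\frac1N\sum_{s<N}\Pr(e_s=e)$$
exist. They form a circulation of total mass one, and they are unchanged by a fixed shift of $s$. Let $z_j=\mu(E_0\setminus E_j)$, so that $z_0=0$.

Fix a component $C$ of $E_j$, of period $p$. Let $L$ be the least multiple of $p$ with $L\ge D+w$. An intruder attacking the window $e_{s+L}$ decides at turn $s+L-D-1\ge s+w-1$, when it has seen all of $e_s$. Therefore
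$$\mathbb E\big[\mathbf 1\{e_s\in C^i\}\,g_t(e_{s+L})\big]\le\eta\Pr(e_s\in C^i).$$

If $e_s,\dots,e_{s+L}$ all belong to $E_j$, they lie in a single component. In that case $e_s\in C^i$ if and only if $e_{s+L}\in C^i$. Hence
$$\mathbb E\big[\mathbf 1\{e_{s+L}\in C^i\}\,g_t(e_{s+L})\big]\le\eta\Pr(e_s\in C^i)+M\sum_{a=0}^{L}\Pr(e_{s+a}\notin E_j).$$
Averaging over $s$ gives
$$\sum_{e\in C^i}\mu(e)g_t(e)\le\eta\,\mu(C^i)+M(L+1)z_j.\tag{3}$$
For $j=0$, this says that the unit circulation $p\mu$ has objective value at most $U_\infty+\eta$ in (1). Thus $\eta\ge0$.

Now let $D\ge1$ and restrict $\mu$ to $C$. An arc incident with a node of $C$ lies either in $C$ or outside $E_j$. So the restriction violates conservation by at most $z_j$ at each node. By (3), it violates (2) by at most $\eta+KDz_j$.

The system defining safe circulations is feasible, since zero is a solution. By Hoffman's bound, some safe circulation is within distance $K(\eta+Dz_j)$ of the restriction. It vanishes outside $\Phi(C)$, so
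$$\mu\big(C\setminus\Phi(C)\big)\le K(\eta+Dz_j).$$
Summing over the components and adding $z_j$ gives $z_{j+1}\le K(\eta+Dz_j)$. If $\kappa$ is finite, induction yields $z_{\kappa+1}\le KD^\kappa\eta$. Since $E_{\kappa+1}$ is empty, $z_{\kappa+1}=1$. $\Box$

## 4. Finding Patrolling Strategies of Optimal Order

We first turn approximate mixing into exact forgetting (Section 4.2). We then build a patrol that has nearly optimal coverage and mixes fast enough (Section 4.3), and combine the two (Section 4.4).

### 4.1. Related Works

A Markov chain usually forgets its past only approximately. Proposition 6.2 will show that the residual error matters here. Exact forgetting is the subject of the theory of finitely dependent processes. Holroyd and Liggett [14] prove that every non-lattice shift of finite type supports a stationary finitely dependent process. We do not need stationarity, but we must preserve prescribed marginals and control the range of dependence.

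Our mixing estimate uses three standard devices: coupling, the Dirichlet form of a harmonic function, and the Cauchy–Schwarz passage from total variation to separation (see [15]). Our chains are not reversible, so we give the arguments in full.

### 4.2. Exact Forgetting

A *schedule* of period $P$ is a $P$-periodic sequence $(\nu_s)_{s\in\mathbb Z}$ of probability distributions on the arcs of $H$. We require that the head marginal of $\nu_{s-1}$ equal the tail marginal of $\nu_s$, which we call $\pi_s$.

The *chain of the schedule* starts from $\pi=\pi_0$. At turn $s$ it moves from $x$ to $y$ with probability $\nu_s(x,y)/\pi_s(x)$, so its arc at turn $s$ has law $\nu_s$. We say that the schedule *mixes in $m$ turns* if $m$ is a positive multiple of $P$ and the chain satisfies
$$q(x,y):=\Pr(Y_0=x,Y_m=y)\ge\tfrac12\pi(x)\pi(y)\qquad\text{for all }x,y.$$

**Lemma 4.1.** *If a schedule mixes in $m$ turns, there is a strategy under which $e_s$ has law $\nu_s$ conditionally on $X_0,\dots,X_k$, whenever $s\ge k+4m$.*

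*Proof.* Define
$$\tau(x,y,z)=q(x,y)\pi(z)+\pi(x)q(y,z)-\pi(x)\pi(y)\pi(z).$$
This is nonnegative by hypothesis. Both marginals of $q$ are $\pi$, so
$$\sum_z\tau=q(x,y),\qquad\sum_x\tau=q(y,z),\qquad\sum_y\tau=\pi(x)\pi(z).$$

Generate a *block* of $2m$ arcs as follows. Draw its first, middle, and last nodes from $\tau$. Fill in each half with the chain conditioned on the two endpoints of that half. Each half then has the law of $m$ steps of the chain, so the arcs have the prescribed marginals. The first and last nodes of the block are independent, and each has law $\pi$.

Concatenate blocks, drawing each new one with fresh randomness from the block law conditioned on its first node. The last node of a block has law $\pi$ and is independent of the entire walk up to the start of that block.

Let $b$ be the least multiple of $2m$ with $b\ge k$. The walk from turn $b+2m$ onward is independent of $Y_0,\dots,Y_b$, which determine $X_0,\dots,X_k$. Finally, $b+2m<k+4m$. $\Box$

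### 4.3. A Layered Schedule

Assume $\kappa<\infty$. Choose a component $C_\kappa$ of $E_\kappa$, and let $C_j$ be the component of $E_j$ that contains it. Then $C_0=H$ and $C_j\subseteq\Phi(C_{j-1})$ for $1\le j\le\kappa$. Put $C_{-1}=H$.

For $1\le j\le\kappa$, choose a safe unit circulation $\mu_j$ on $C_{j-1}$ with support $\Phi(C_{j-1})$. Let $\mu_0$ be any unit circulation on $H$ with full support. Thus, for every $j\ge0$, the circulation $\mu_j$ is supported in $C_{j-1}$ and is positive on $C_j$.

Fix a closed walk in $C_\kappa$, of length $P$, and extend it periodically to a sequence of nodes $(\gamma_s)$. Number the cyclic classes of every $C_j$ so that $\gamma_0$ is in class $0$. The period of $C_{j-1}$ divides that of $C_j$, all these periods divide $P$, and $C_j^s\subseteq C_{j-1}^s$.

Let $\nu^j_s$ be the restriction of $\mu_j$ to $C_{j-1}^s$. For each $j$ this defines a schedule. For $0<\delta\le1$, form the mixture
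$$\nu_s=\frac1Z\sum_{j=0}^{\kappa}\delta^{\kappa-j}\nu^j_s,\qquad Z=\sum_{j=0}^\kappa\delta^{\kappa-j}\in[1,\kappa+1].\tag{4}$$
Only the layer $j=0$ can be unsafe. Therefore
$$\sum_e\nu_s(e)g_t(e)\le M\delta^\kappa\qquad\text{for all }s,t.\tag{5}$$

**Lemma 4.2.** *The schedule (4) mixes in $m$ turns for some $m\le K_1/\delta$, where $K_1$ is independent of $\delta$.*

*Proof.* **Step 1: three kinds of walks.** The *weight* of a walk starting at turn $s$ is the minimum, over its arcs, of the probability that the schedule assigns to the arc at the turn when it is traversed. Let $a$ be the smallest positive entry of any $\mu_j$, and put $c=a/(\kappa+1)\le1$.

Choose $L\ge1$ such that, in each $C_j$, every node of any class $s$ reaches every node of class $s+L$ in exactly $L$ steps. All sufficiently large $L$ have this property.

Suppose $\pi_s(x)>0$. We claim that:

1. some walk of length $L$ from $x$ at turn $s$ has weight at least $c\pi_s(x)$;
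2. some walk of length $L$ from $x$ at turn $s$ ends at $\gamma_{s+L}$ and has weight at least $c\delta\pi_s(x)$;
3. the walk $\gamma$ has weight at least $c$.

Let $j$ be the largest index for which $\nu_s^j$ is positive on an arc leaving $x$. Then $\pi_s(x)\le(\kappa+1)\delta^{\kappa-j}/Z$. For claim 1, follow the support of the circulation $\mu_j$.

For claim 2, note that $x$ is in class $s$ of $C_{j-1}$, so it reaches $\gamma_{s+L}$ in $L$ steps within $C_{j-1}$. Layer $j-1$, or layer $0$ if $j=0$, gives mass at least $a$ to each of these arcs at the appropriate turn. Claim 3 follows from layer $\kappa$.

**Step 2: two independent copies meet quickly.** Consider the pair chain on states $\xi=(s\bmod P,x,y)$ with $\Pi(\xi):=\pi_s(x)\pi_s(y)>0$. The measure $\Pi$ is invariant. The flow from $\xi$ to $\xi'=(s+1,x',y')$ is
$$Q(\xi,\xi')=\nu_s(x,x')\,\nu_s(y,y').$$

Fix $\xi$ outside the diagonal $\{x=y\}$. Move the first copy as in claim 2 and the second as in claim 1. The second ends at a node $y'$ with $\pi_{s+L}(y')\ge c\pi_s(y)$. Next, move the first copy along $\gamma$ and the second as in claim 2. This gives a path of $2L$ steps from $\xi$ to the diagonal, and every step has flow at least $c^3\delta\,\Pi(\xi)$. In particular, the diagonal is reached almost surely from every state.

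Let $h(\zeta)$ be the probability of hitting $\xi$ before the diagonal, starting from $\zeta$. Let $\theta$ be the probability, starting from $\xi$, of hitting the diagonal before returning to $\xi$. The function $h$ equals $1$ at $\xi$, vanishes on the diagonal, and is harmonic elsewhere. Hence
$$\Pi(\xi)\theta=\sum_{\zeta,\zeta'}Q(\zeta,\zeta')\,h(\zeta)\big(h(\zeta)-h(\zeta')\big)=\frac12\sum_{\zeta,\zeta'}Q(\zeta,\zeta')\big(h(\zeta)-h(\zeta')\big)^2.$$
The second equality uses only the invariance of $\Pi$.

On some step of our path, $h$ changes by at least $1/(2L)$. Thus $\theta\ge c^3\delta/(8L^2)$. From any initial state, the expected number of visits to $\xi$ before the copies meet is at most $1/\theta$. Summing over $\xi$ bounds the expected meeting time by $K/\delta$.

**Step 3: the pointwise bound.** Steps 1 and 2 also apply to the time-reversed chain. Its schedule has the form (4) in the reversed graph, and those steps did not use safety.

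By Markov's inequality and the coupling inequality, there is a positive multiple $n\le K/\delta$ of $P$ with the following property. For all $x,y$ in the support of $\pi$, the distributions
$$\alpha(z)=\Pr(Y_n=z\mid Y_0=x),\qquad\beta(z)=\Pr(Y_n=z\mid Y_{2n}=y)$$
are within total variation distance $1/8$ of $\pi$. The Markov property and the Cauchy–Schwarz inequality give
$$\frac{\Pr(Y_0=x,Y_{2n}=y)}{\pi(x)\pi(y)}=\sum_{z:\pi(z)>0}\frac{\alpha(z)\beta(z)}{\pi(z)}\ge\Big(\sum_z\min\{\alpha(z),\beta(z)\}\Big)^2\ge\frac9{16}.$$
Take $m=2n$. $\Box$

### 4.4. Proof of Theorem 2.1

The lower bounds are Proposition 3.1.

Suppose $\kappa<\infty$ and $D\ge4K_1$, and set $\delta=4K_1/D$. Lemmas 4.1 and 4.2 give a strategy under which $e_{k+D+1}$ has law $\nu_{k+D+1}$ after every history $X_0,\dots,X_k$. By (5),
$$U_D-U_\infty\le M(4K_1/D)^\kappa.$$
For $1\le D<4K_1$ this inequality holds because its left side is at most $M$. This proves (a).

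Suppose $\kappa=\infty$. The sets $E_j$ stabilize at a nonempty set, so some component $C$ satisfies $\Phi(C)=C$. Take a safe unit circulation with support $C$, and let $\nu_s$ be its restriction to $C^s$. If $C$ has period $p$, the chain observed every $p$ turns is irreducible and aperiodic on class $0$. It converges to $\pi$, so the schedule mixes in $m$ turns for some $m$. By (2), the strategy of Lemma 4.1 has $U_D(\sigma)\le U_\infty$ for all $D\ge4m$. This proves (b). $\Box$

## 5. Realizing Every Exponent

We now prove Theorem 2.2. We need routes that visit the same targets, but between which the patroller cannot switch without wasting a move. For this we borrow the diamond gadget that Papadimitriou and Steiglitz [16] use for Hamiltonian circuits.

### 5.1. Construction

A *room* is the bipartite graph on eight vertices formed by three paths $x\,x_i\,y_i\,y$, for $i=1,2,3$. Deleting $x$ and $y$ leaves three components. So every Hamiltonian path is, up to reversal, of the form
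$$y_i\,x_i\,x\,x_j\,y_j\,y\,y_l\,x_l,\qquad\{i,j,l\}=\{1,2,3\}.$$
Its ends are not adjacent, and thus a room has no Hamiltonian cycle.

Call $x_1,y_1,x_2,y_2$ the *doors*. Up to reversal, exactly two Hamiltonian paths join doors. One goes from $y_1$ to $x_2$ and the other from $y_2$ to $x_1$. With these orientations, we call them the *passes* of the room.

Next define an auxiliary directed graph $\Gamma$. Its nodes are $o$, the nodes $a_j,a'_j,b_j$ for $1\le j<r$, and the nodes $b'_j$ for $0\le j<r$. Its arcs are as follows.

- For $1\le j<r$, *stage $j$* has a first branch $a_j\to b_j$ and a second branch $a'_j\to b'_{j-1}$.
- The sequence $o$, stage $1$, …, stage $r-1$, $o$ forms a ring. Every exit of one term has an arc to every entry of the next. For $r=1$, the ring is a loop at $o$.
- Every $b'_j$ has a loop.
- There is an arc $b'_{r-1}\to o$. It lies on no cycle.

Create $2r$ rooms, one for each of the sets $\{o\}$, $\{b'_0\}$, $\{a_j,a'_j\}$, and $\{b_j,b'_j\}$, where $1\le j<r$. Identify the members of each set with distinct passes of its room. For each arc $u\to u'$ of $\Gamma$, add a *connector*, which is a new vertex adjacent to the last vertex of $u$ and the first vertex of $u'$.

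The resulting undirected graph $G_r$ is connected and has $O(r)$ vertices. A door has two neighbors in its room and at most three connectors, so all degrees are at most five. The loop at $b'_0$ produces a cycle of length nine, so $G_r$ is aperiodic. The targets are the $16r$ room vertices, with $v\equiv1$, $d\equiv9$, and $\epsilon=0$.

### 5.2. Walks without Wasted Moves

A window has nine vertices. It either contains a connector or stays in one room, so it contains at most eight distinct targets. Call it *full* if it contains eight.

An arc $u\to u'$ of $\Gamma$ gives nine windows. The one at *position* $i\in\{0,\dots,8\}$ consists of the last $i$ vertices of $u$, the connector, and the first $8-i$ vertices of $u'$. All nine are full, because $u$ and $u'$ are either equal or in different rooms.

These windows form a subgraph $\Gamma^+$ of $H$, which is a copy of $\Gamma$ with each arc subdivided into nine. Reversing every window gives a node-disjoint subgraph $\Gamma^-$. For $F\subseteq\Gamma$, write $F^+$ and $F^-$ for the corresponding parts.

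**Lemma 5.1.** *Every cycle of $H$ consisting of full windows lies in $\Gamma^+$ or in $\Gamma^-$.*

*Proof.* Consider the corresponding periodic walk $(z_s)$ in $G_r$. Suppose it stays in one room. Then every vertex of the room recurs within nine steps, and hence within eight by bipartiteness. The walk would therefore repeat a Hamiltonian cycle, which is impossible.

So let $z_0$ be a connector. By fullness, $z_1,\dots,z_8$ is a Hamiltonian path of a room. Suppose $z_9$ is in that room. Then $z_{10}$ is in the room or is a connector, and fullness of $z_2,\dots,z_{10}$ forces $z_1\in\{z_9,z_{10}\}$. The first possibility gives a Hamiltonian cycle of the room, and the second gives an odd closed walk in it.

Thus $z_9$ is a connector, and $z_1,\dots,z_8$ is a pass or a reversed pass. Fullness also gives $z_{10}\ne z_8$, so the walk crosses the connector. Repeat the argument from $z_9$. Each door is an end of only one pass, and each connector joins the last vertex of a pass to the first vertex of a pass. Hence the walk follows arcs of $\Gamma$, either all forward or all backward. $\Box$

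### 5.3. Proof of Theorem 2.2

A circulation on $\Gamma^+$ or $\Gamma^-$ corresponds to a circulation $\varphi$ on $\Gamma$. Let $|\varphi|$ be the total mass of $\varphi$. For a room $R$, let $\varphi(R)$ be the total flow through its passes. Then $\sum_R\varphi(R)=|\varphi|$. Call $\varphi$ *balanced* if all the numbers $\varphi(R)$ are equal.

Fix a position $i$ and a target $t\in R$. In each pass of $R$, the target is either among the last $i$ vertices or among the first $8-i$, and not both. By conservation, the windows at position $i$ that contain $t$ have total mass $\varphi(R)$. Put $u^*=1-1/(2r)$. The sum of $f_t-u^*$ over the windows at position $i$, weighted by their flow, is then
$$\frac{|\varphi|}{2r}-\varphi(R).\tag{6}$$
This is nonpositive for every target exactly when $\varphi$ is balanced.

For $0\le m<r$, let $B_m$ be the ring with all its first branches, the second branches of stages $1,\dots,m$, and the loops at $b'_0,\dots,b'_{m-1}$. Let $F_m$ consist of $B_m$ and the loop at $b'_m$. These are the two components of $F_m$.

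There is a balanced circulation with support exactly $F_m$. Send one unit around the ring, choosing the second branch of each stage $j\le m$ independently with probability $2^{-j}$. Put flow $2^{-j-1}$ on the loop at $b'_j$ for $j<m$, and flow $2^{-m}$ on the loop at $b'_m$. The flow through $b'_j$ is then $2^{-j}$ for all $j\le m$, and every room has flow one.

Together with (6), this shows $U_\infty\le u^*$. Conversely, every window satisfies $\sum_t(f_t(e)-u^*)\ge0$, with equality exactly for full windows. Therefore $U_\infty=u^*$, and circulations that are safe on $H$ use only full windows. The set $F_{r-1}$ contains every arc of $\Gamma$ that lies on a cycle. Lemma 5.1 and the circulation just constructed give
$$E_1=F_{r-1}^+\cup F_{r-1}^-.$$

It remains to apply $\Phi$ to the components of $F_m^\pm$. The isolated loop misses a room, and so does $B_0$. Their copies in $H$ therefore carry no nonzero safe circulation.

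For $m\ge1$, the graph $B_m$ contains a loop. So $B_m^\pm$ has period nine, and its cyclic classes are the positions. By (6), a circulation on it is safe exactly when it is balanced.

Since $b'_m$ is not in $B_m$, balance forces the flow through $b_m$ to equal the flow through $o$. The second branch of stage $m$ then carries no flow, and the support is contained in $F_{m-1}$. We have seen that this support is attained. Thus $\Phi(B_m^\pm)=F_{m-1}^\pm$.

It follows that $E_j=F_{r-j}^+\cup F_{r-j}^-$ for $1\le j\le r$, and that $E_{r+1}=\emptyset$. Hence $\kappa=r$, and Theorem 2.1 completes the proof. $\Box$

## 6. Extending the Analysis

### 6.1. A Bound with Explicit Constants

The constants in Theorem 2.1 depend on the setting and may be large. The elementary idea of changing tours regularly gives a weaker order with a small explicit constant.

**Proposition 6.1.** *Suppose every ordered pair of vertices is joined by a walk of exactly $\Delta\ge1$ arcs. Then, for all $D\ge1$,*
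$$U_D-U_\infty\le\frac{4\,(\max_t v(t)+\epsilon)(\Delta+w)}{D}.$$

If the patroller may wait at every vertex and $|V|\ge2$, one can take $\Delta$ to be the diameter.

*Proof.* We may assume $D\ge4\Delta$, since otherwise the bound is trivial. The graph is aperiodic, so an optimal circulation in (1) defines a stationary walk. Take independent copies $W^0,W^1,\dots$ of it.

Put $L=\lfloor D/2\rfloor$, and draw $\tau_i$ independently and uniformly from $\{iL,\dots,(i+1)L-\Delta\}$. The patroller follows $W^i$ until turn $\tau_i$, and then takes $\Delta$ steps to join $W^{i+1}$.

If $iL\le k<(i+1)L$, the history at turn $k$ depends only on $W^0,\dots,W^{i+1}$ and $\tau_0,\dots,\tau_i$. The window $e_{k+D+1}$ depends only on variables of index at least $i+2$, so it is independent of that history.

A transfer disturbs this window with probability at most
$$\frac{\Delta+w}{L-\Delta+1}\le\frac{4(\Delta+w)}D.$$
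Conditionally on the $\tau_j$, an undisturbed window has the optimal stationary law. A disturbed window adds at most $\max_tv(t)+\epsilon$ to the intruder's utility. $\Box$

### 6.2. Strategies with a Fixed History Length

A strategy has *history length $l$* if, after the first $l$ turns, its next move is drawn from a distribution that depends only on the last $l$ vertices. This is the class of strategies considered in [1]. In the corridor of Section 2.3, unrestricted strategies achieve $U_D=1/2+\Theta(1/D)$.

**Proposition 6.2.** *In the corridor, for each fixed $l\ge1$, the infimum of $U_D(\sigma)$ over strategies of history length $l$ is $1/2+\Theta(\log D/D)$ as $D\to\infty$. The constants may depend on $l$.*

*Proof.* For the upper bound, leave each end with probability $\rho=(\ln D)/D$, and move from the middle to a uniformly random end. After $D+1$ turns, the middle has probability at most $\rho$. The probabilities of the two ends differ by at most $(1-\rho)^{D+1}\le1/D$. Hence $U_D(\sigma)\le1/2+(\rho+1/D)/2$.

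For the lower bound, put $\eta=U_D(\sigma)-1/2$. The last $l$ vertices form a Markov chain with at most $N=3^l$ states. Take a recurrent class reached with positive probability, with transition matrix $W$ and stationary law $\pi$. Let $\psi$ equal $1$, $0$, or $-1$ according as the current vertex is $1$, $2$, or $3$.

From every state of the class, each end is occupied $D+1$ turns later with probability at least $1/2-\eta$. Hence
$$\pi(\psi=0)\le2\eta,\qquad|W^{D+1}\psi|\le2\eta.$$
We have $\eta>0$, since otherwise the class would contain both ends but not the middle.

Work in $L^2(\pi)$, where $W$ is a contraction. A change in $\psi$ requires a visit to the middle, so for $m\ge1$,
$$\|W^m\psi-\psi\|^2\le4(m+1)\cdot2\eta\le16m\eta.$$
Let $\beta\le1/4$ be a small positive constant depending only on $N$. We may assume $\eta\le\beta$. Put $m=\lfloor\beta/\eta\rfloor\ge\beta/(2\eta)$ and $B=W^m$. Then $\|B\psi-\psi\|\le4\sqrt\beta$ and $\|\psi\|\ge1/2$.

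Factor the characteristic polynomial of $B$ into monic factors $\chi_0\chi_1$, where $\chi_0$ collects the roots of modulus less than $1/2$. The absolute values of the coefficients of $\chi_0$ sum to at most $2^N$, and $|\chi_0(1)|\ge2^{-N}$. For $\phi=\chi_0(B)\psi$ and sufficiently small $\beta$, we obtain
$$\|\phi\|\ge2^{-N-1}-4N2^N\sqrt\beta\ge2^{-N-2}.$$

The vector $\phi$ lies in the invariant subspace $\ker\chi_1(B)$. On this subspace, $B$ has singular values at most one and determinant of modulus at least $2^{-N}$. Its least singular value there is thus at least $2^{-N}$. With $n=\lceil(D+1)/m\rceil\le1+4\eta D/\beta$, we get
$$2^{-Nn-N-2}\le\|B^n\phi\|\le2^N\|B^n\psi\|\le2^{N+1}\eta.$$
Therefore $\ln(1/\eta)\le K_l(1+\eta D)$ for a constant $K_l$. So either $\eta\ge D^{-1/2}$, or $\eta D\ge(\ln D)/(2K_l)-1$. Both cases give the claim. $\Box$

### 6.3. Richer Models

The proof of Theorem 2.1 uses only the fact that the expected utility of an attack is a function of a window of fixed length. The theorem therefore also covers two other extensions proposed in [1], namely general sensing probabilities and random penetration times of bounded support (independent of the patrol). It covers several coordinated patrollers as well, provided that their joint movement graph is strongly connected.

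The strategies of Section 4 work simultaneously for all delays of at least $D$. The upper bounds thus hold when only a lower bound $D$ on the delay is known. They also hold for a random delay that is independent of the patrol and is at least $D$. We do not claim the lower bound for random delays.

## 7. Conclusions

In every fixed setting on a strongly connected graph, the advantage of a delayed observer either vanishes at a finite delay or has the order of an integer power of $1/D$. Linear programming determines the case and the power, and every power occurs on undirected graphs with identical targets.

We leave open whether $D^\kappa(U_D-U_\infty)$ always converges when $\kappa$ is finite, and which exponents occur on trees or complete graphs. Our results concern the intruder's utility. When the players value the targets differently and the intruder cannot be deterred, the effect of the delay on the patroller's leader-follower utility remains to be determined.
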